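# Constant-Product Markets and the Design of Informational Substitutes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a scoring rule can be chosen so that traders' signals are weak informational substitutes, or so that a prediction market is *truthful*, meaning that immediate revelation is a Bayes–Nash equilibrium. Outcomes are finite and expected scores are continuous. Except in the third result, signals are finite and never rule out an outcome; for truthfulness they also have full support and are distinguishable.

First, if any strictly proper rule achieves either goal at every prior, then so does a network of weighted constant-product pools, one for each pair of outcomes. The equal-weight network succeeds at every prior whenever the logarithmic rule, or any bounded strictly proper rule, does.

Second, let the prior be known, and let the market consist of $N$ conditionally independent copies of a group of signals that separates the outcomes. A nontrivial rule making the signals weak substitutes exists for every $N$ exactly when a nontrivial Hellinger transform of the group is supermodular, or a nonzero nonnegative combination of its Kullback–Leibler divergences is submodular. For a binary outcome and non-lattice signals, we characterize truthfulness in a similar way.

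Third, take a binary outcome, nondegenerate correlated Gaussian signals, and any fixed prior and trading order. Some strictly proper rule is truthful exactly when the equal-weight constant-product market is.

# Chapter 1. Introduction

A trader in a prediction market can profit in two ways. She can move the price to what she believes. Or she can move it somewhere else, wait for others to draw the wrong conclusion, and then correct them. The market designer wants the first behavior. The designer cannot change what traders know, but can choose the scoring rule that pays them.

Chen and Waggoner (2016) connected this choice to *informational substitutes*, which are signals whose marginal value falls as other signals become known. They described design for immediate aggregation as "somewhat of a holy grail" and showed that it is sometimes impossible. Anunrojwong (2018) showed that designing for weak substitutes is a linear program. That program needs the exact prior, grows with the market, and returns a table of numbers. His thesis asks for interpretable rules, for design under incomplete knowledge of the information structure, and for methods that handle continuous signals (Sections 4.2.3, 5.1.2 and 5.1.3).

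We study three settings suggested by these questions: an unknown prior, a large market, and Gaussian signals. In each, the search over all rules reduces to one familiar family, the constant-product market makers of decentralized exchanges, together with their limits in the case of large markets.

As an illustration, let two traders each receive a binary signal that matches a binary outcome 80% of the time. Whether the market can be made truthful at every prior depends on how often both signals are wrong (Section 3.4).

| Both wrong | Logarithmic rule | Constant product | Some strictly proper rule |
|---|---|---|---|
| 4% (conditionally independent) | yes | yes | yes |
| 3% | no | yes | yes |
| 2% | no | no | no |

The explanation is a symmetry. A change of prior rescales the coordinates of every unnormalized posterior, and the designer's constraints are linear in the rule. The rules that work at every prior therefore form a convex cone that is preserved by rescaling. We show that such a cone contains a rule that rescaling changes only by a constant factor. This forces the product form.

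## 1.1 Overview and Contribution

Chapter 2 writes substitutability and truthfulness as lists of linear inequalities.

Chapter 3 considers a designer who knows the signals' likelihoods but not the prior. Every Hölder continuous strictly proper rule is dominated by one network of constant-product pools, simultaneously for all such lists (Theorem 3.1). For finite lists, which cover weak substitutes and truthfulness, continuity of the rule is enough. The design problem then reduces exactly to finding one number for each pair of outcomes (Theorem 3.2). The family cannot be shrunk: with a binary outcome, each pool is the only solution of some design problem (Theorem 3.8).

Chapter 4 lets the designer know the prior and tailor the rule to the market. When a group of signals is replicated arbitrarily often, this freedom achieves nothing that pools and sums of their limits cannot. We prove this for weak substitutes with any finite set of outcomes that the signals separate (Theorem 4.4), and for truthfulness with a binary outcome and non-lattice signals (Theorem 4.5). Theorem 4.6 solves the truthfulness problem for a binary outcome and Gaussian signals.

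Our equilibrium results concern existence, not uniqueness. The impossibility statements apply to every refinement of Bayes–Nash equilibrium. We construct perfect Bayesian equilibria in Corollary 3.7 and Theorem 4.6.

## 1.2 Related Work

The closest works are Chen and Waggoner (2016) and Anunrojwong (2018). Chen et al. (2010) showed that the logarithmic market of Hanson (2003) is truthful for conditionally independent signals. Dimitrov and Sami (2008) and Ban (2018) discourage bluffing by discounting. Ban also derives a no-bluffing criterion, of which Proposition 2.4(b) is a version, and classifies Gaussian settings with a continuous outcome under the logarithmic and quadratic rules. Kong and Schoenebeck (2018) and Anunrojwong et al. (2019) compute optimal play in the Alice–Bob–Alice game, and Corollary 3.7 uses their commitment viewpoint. Shah, Mandal and Azhar (2026) study where substitution occurs in a given decision problem. Apart from the first two, these works take the shape of the rule as given, whereas we optimize over it.

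The correspondence between constant-product market makers and scoring rules is due to Chen and Pennock (2007) and Frongillo, Papireddygari and Waggoner (2023). Moallemi, Robinson and Zhu (2026) compare such market makers by the losses of liquidity providers. We know of no earlier optimality result for them based on the incentives of forward-looking traders.

Our methods have classical sources. Averaging over a group is the idea of the Hunt–Stein theorem (Lehmann and Romano, 2005). Finding exponentials in translation-invariant cones goes back to Choquet and Deny (1960) and Furstenberg (1965). Hellinger transforms govern large-sample Blackwell comparisons (Mu et al., 2021; Farooq et al., 2024), and sums of Kullback–Leibler divergences are the information costs of Pomatto, Strack and Tamuz (2023). A Blackwell comparison asks for one inequality in every decision problem. We ask for one decision problem that satisfies many inequalities.

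# Chapter 2. Definitions and Background

## 2.1 Settings: Signals, Scoring Rules, Markets

Let $E$ be a finite set of at least two outcomes, with simplex $\Delta_E$ and vertices $\delta_e$. Let $\mathcal O=(0,\infty)^E$. Vectors are multiplied coordinatewise. Priors and reports have full support.

**Definition 2.1 (Signal Technology).** A *technology* $P$ gives the joint law of finite signals $A_1,\dots,A_n$ conditional on each outcome. For $J\subseteq[n]$, a realization $a$ of $A_J=(A_i)_{i\in J}$ has *likelihood vector* $w_a=(P(a\mid e))_{e\in E}$. We assume that each $w_a$ is zero or lies in $\mathcal O$, and we discard the zero vectors.

- $P$ is *separating* if distinct outcomes give distinct laws of $A_{[n]}$.
- $P$ is *regular* if every signal takes at least two values, no $w_a$ is zero, and $w_a,w_{a'}$ are not proportional whenever $a,a'$ differ in exactly one signal.

Regularity combines full support with a form of the usual distinguishability assumption.

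A *rule* is a continuous convex function $G$ on $\Delta_E$, extended to be homogeneous of degree one, together with a Borel choice of subgradient $S(q,\cdot)$ at each interior $q$. Then $S$ is a proper scoring rule with expected score $G$ (Gneiting and Raftery, 2007). The rule is *strictly proper* if $G$ is strictly convex on $\Delta_E$. For $y\in\mathcal O$, we write $S(y,\cdot)$ for the score of the normalization of $y$. The *regret* of reporting $y$ under the unnormalized belief $x$ is
$$D(x,y)=G(x)-\sum_e x_eS(y,e)\ \ge 0 .$$
We use the same notation for convex homogeneous functions defined only on $\mathcal O$.

At prior $p$, the value of $A_J$ is $\mathcal V(J)=\sum_aG(pw_a)$. The signals are *weak substitutes* if $\mathcal V$ is submodular. *Moderate* and *strong* substitutes also require diminishing marginal value for deterministic and randomized functions of the signals, respectively (Chen and Waggoner, 2016).

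A market has a finite trading order $i_1,\dots,i_m$, liquidities $b_1\ge\dots\ge b_m>0$, and an opening price $q_0$. At turn $t$, trader $i_t$ knows $A_{i_t}$ and all past prices. She chooses $q_t$ and is paid $b_t(S(q_t,e)-S(q_{t-1},e))$ if $e$ occurs. Write $J_t=\{i_1,\dots,i_t\}$. The rule is *truthful* if there is a Bayes–Nash equilibrium in which, almost surely, every $q_t$ is the posterior given $A_{J_t}$.

## 2.2 Constant-Product Pools

Consider a market maker who holds $r_e$ units of the security paying 1 in outcome $e$, and who accepts the trades that keep $\prod_er_e^{\alpha_e}$ constant. At price $q$, its holdings are worth a constant times $q^{\boldsymbol\alpha}=\prod_eq_e^{\alpha_e}$. It therefore implements the following rule.

**Definition 2.2 (Pools).** A *pool* is a rule $G(x)=-x^{\boldsymbol\alpha}$, where $\boldsymbol\alpha\in\Delta_E$ is not a vertex. A *network* is a rule
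$$G(x)=-\sum_{e<f}x_e^{\alpha_{ef}}x_f^{1-\alpha_{ef}},\qquad 0<\alpha_{ef}<1 .$$
A *limit pool* is a function $G(x)=x_e\sum_{f\ne e}c_f\log(x_e/x_f)$ on $\mathcal O$, with $c_f\ge0$ not all zero.

Networks are strictly proper. Indeed, two distinct beliefs are linearly independent on some pair of coordinates, and Hölder's inequality is strict on that pair. The network with all weights $1/2$ is equivalent to the *square-root rule*
$$S(q,e)=-\sum_f\sqrt{q_f/q_e}.$$
Limit pools arise from rescaled pools as $\boldsymbol\alpha$ approaches a vertex. They are unbounded, so they are not rules in our sense.

For a pair $e,f$, write $\ell(x)=\log(x_e/x_f)$ and
$$D^{ef}_\alpha(x,y)=x_e^\alpha x_f^{1-\alpha}\,\Phi_\alpha\big(\ell(y)-\ell(x)\big),\qquad \Phi_\alpha(t)=\int_0^t \mathrm e^{\alpha r}(1-\mathrm e^{-r})\,dr. \tag{2.1}$$
Direct calculation shows that $-x_e^\alpha x_f^{1-\alpha}$ has regret $\alpha(1-\alpha)D_\alpha^{ef}$. The two limit pools on this pair have regrets proportional to $D^{ef}_0$ and $D^{ef}_1$. When $E=\{0,1\}$, we take $(e,f)=(1,0)$ and drop the superscript.

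Under a pool, $\mathcal V(J)=-p^{\boldsymbol\alpha}H_{\boldsymbol\alpha}(J)$, where $H_{\boldsymbol\alpha}(J)=\sum_aw_a^{\boldsymbol\alpha}$ is the *Hellinger transform* of $A_J$. Under a limit pool, $\mathcal V(J)-\mathcal V(\emptyset)=p_e\sum_fc_f\mathrm{KL}_{ef}(J)$, where $\mathrm{KL}_{ef}(J)=\sum_aP(a\mid e)\log\frac{P(a\mid e)}{P(a\mid f)}$.

## 2.3 Regret Inequalities

**Definition 2.3.** A *regret inequality* is a finite signed measure $\nu$ with compact support in $\mathcal O\times\mathcal O$. We say that $G$ *satisfies $\nu$ at $p\in\mathcal O$* if
$$\int D(pw,pv)\,d\nu(w,v)\ge0 .$$
Its *transform* on the pair $e,f$ is the entire function $F^{ef}_\nu(\alpha)=\int D^{ef}_\alpha\,d\nu$.

**Proposition 2.4.** *Each goal below is achieved at $p$ exactly when the rule satisfies, at $p$, a list of regret inequalities that depends on neither $p$ nor the rule.*

*(a) Weak, moderate or strong substitutes. The first two lists are finite.*

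*(b) For regular $P$, truthfulness for a given order and given liquidities. The list is finite.*

*(c) For regular $P$ and constant liquidity, truthfulness for every order. The list consists of the no-bluff inequalities*
$$D(pw_a,pw_{a'})\ \ge\ \sum_{a_j}D(pw_{a,a_j},\,pw_{a',a_j}), \tag{2.2}$$
*where $a,a'$ are realizations of some $A_J$ that differ in one signal, and $j\notin J$.*

The left side of (2.2) is the cost of a lie. The right side is what the liar recovers by correcting the price after misleading trader $j$. The proof is in Appendix A.1.

We will also need to pass inequalities to limits.

**Lemma 2.5.** *Let convex homogeneous functions $G_k$ converge pointwise to $G$ on $\mathcal O$. Suppose that $G_k$ satisfies $\nu$ at $p_k$, and that $p_k\to p\in\mathcal O$. Then $G$ satisfies $\nu$ at $p$, unless $p$ lies in a null set that depends only on $G$ and $\nu$.*

*Proof.* A convex function is differentiable almost everywhere. By Fubini's theorem, for almost every $p$, $G$ is differentiable at $pv$ for $|\nu|$-almost every $(w,v)$. The $G_k$ converge locally uniformly, their subgradients are locally uniformly bounded, and their subgradients at $p_kv$ converge to $\nabla G(pv)$ whenever it exists (Rockafellar, 1970, Theorems 10.6, 10.8 and 24.5). Bounded convergence finishes the proof. □

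# Chapter 3. Designing Without Knowing the Prior

In this chapter one rule must work at every prior. This is the position of a designer who does not know the traders' prior, or who fixes the rule before public news moves it.

## 3.1 Networks of Pools Are Enough

**Theorem 3.1.** *Let $G$ be strictly proper and Hölder continuous on $\Delta_E$ with exponent $\gamma\in(0,1]$. There is a network $G^*$, depending only on $G$, such that every regret inequality satisfied by $G$ on a dense set of priors is satisfied by $G^*$ at every prior. If $\gamma\ge1/2$, every network with weights in $[1-\gamma,\gamma]$ has this property.*

Rules with bounded scores, such as the quadratic and spherical rules, have $\gamma=1$. The logarithmic rule has every $\gamma<1$. So whenever one of these achieves a goal of Proposition 2.4 at every prior, the square-root rule does too.

**Theorem 3.2.** *For a finite list of regret inequalities, the following are equivalent.*

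1. *Some strictly proper rule satisfies the list on a dense set of priors.*
2. *For each pair $e,f$ there is an $\alpha\in(0,1)$ such that $F^{ef}_\nu(\alpha)\ge0$ for every $\nu$ in the list.*
3. *Some network satisfies the list at every prior.*

By Proposition 2.4, this solves the design problem.

**Corollary 3.3.** *Some strictly proper rule makes the signals weak substitutes at every prior if and only if, for each pair $e,f$, there is an $\alpha\in(0,1)$ such that*
$$J\mapsto\sum_aP(A_J=a\mid e)^\alpha\,P(A_J=a\mid f)^{1-\alpha}$$
*is supermodular. For regular $P$, and any order and liquidities, some strictly proper rule is truthful at every prior if and only if some network is.*

The last statement is informative even when constant liquidity cannot work: no strictly proper rule needs less discounting than the best network.

## 3.2 Averaging Over Priors

Fix a strictly proper $G$ and a pair $e,f$. Define
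$$h(s)=\mathrm e^sG(\delta_e)+G(\delta_f)-G(\mathrm e^s\delta_e+\delta_f).$$
This is a positive concave function of $\mathrm e^s$. Hence $h$ is nondecreasing and $\mathrm e^{-s}h(s)$ is nonincreasing. Continuity of $G$ at the two vertices gives
$$\lim_{s\to-\infty}h(s)=0,\qquad\lim_{s\to\infty}\mathrm e^{-s}h(s)=0. \tag{3.1}$$
The growth rates
$$\alpha_+=\limsup_{s\to\infty}\frac{\log h(s)}s,\qquad\alpha_-=\liminf_{s\to-\infty}\frac{\log h(s)}s$$
lie in $[0,1]$.

Let $\bar h$ be the convolution of $h$ with a smooth, compactly supported probability density. It has the same monotonicity properties, limits and growth rates. By monotonicity,
$$|\bar h^{(j)}(s+r)|\le C_{j,R}\,\bar h(s)\qquad\text{for all $s$ and all }|r|\le R. \tag{3.2}$$

For a compactly supported distribution $u$ on $\mathbb R$, write $(u\star\psi)(s)=\langle u,\psi(s+\cdot)\rangle$ and $\hat u(\alpha)=\langle u,\mathrm e^{\alpha\,\cdot}\rangle$. Call $u$ *valid* if $u\star\bar h\ge0$ everywhere.

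**Lemma 3.4.** *If $G$ satisfies $\nu$ on a dense set of priors, there is a valid $u$ with $\hat u(\alpha)=\alpha(1-\alpha)F_\nu^{ef}(\alpha)$.*

*Proof.* Given $p\in\mathcal O$, choose $\theta_k\in\mathcal O$ tending to $\delta_e+\delta_f$ such that $G$ satisfies $\nu$ at $\theta_kp$. The functions $G(\theta_kx)$ satisfy $\nu$ at $p$ and converge to $G(x_e\delta_e+x_f\delta_f)$. By Lemma 2.5, this limit satisfies $\nu$ at almost every $p$.

Where the limit is differentiable, its regret is $x_fz_h(\ell(x),\ell(y))$, with
$$z_\psi(s,s')=\psi(s')-\psi(s)+(\mathrm e^{s-s'}-1)\psi'(s').$$
Define $\langle u,\psi\rangle=\int w_f\,z_\psi(\ell(w),\ell(v))\,d\nu$. We have shown that $u\star h\ge0$ almost everywhere, and convolving gives $u\star\bar h\ge0$. Substituting $\psi(s)=\mathrm e^{\alpha s}$ gives the formula for $\hat u$. □

**Lemma 3.5.** *If $u$ is valid, then $\hat u(\alpha_+)\ge0$, and $\hat u(\alpha)\ge0$ whenever $\alpha_+\le\alpha\le\alpha_-$.*

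*Proof.* Put $m(s)=\mathrm e^{-\alpha s}\bar h(s)$. We claim that it suffices to find intervals $[a,b]$ along which
$$\frac{m(a)+m(b)}{\int_a^bm}\to0. \tag{3.3}$$
To see this, note that validity gives $\langle u,\psi\rangle\ge0$ for
$$\psi(r)=\frac{\int_a^b\mathrm e^{-\alpha s}\bar h(s+r)\,ds}{\int_a^bm}=\mathrm e^{\alpha r}\,\frac{\int_{a+r}^{b+r}m}{\int_a^bm}.$$
By (3.2) and (3.3), $\psi$ tends to $\mathrm e^{\alpha r}$ with all derivatives, uniformly on compact sets. Hence $\hat u(\alpha)\ge0$.

If $\alpha_+<\alpha<\alpha_-$, then $m$ decays in both directions, and long intervals satisfy (3.3).

If $\alpha=\alpha_+$, then $\limsup_{s\to\infty}s^{-1}\log m(s)=0$. There are two cases.

- Suppose that $M(b)=\int_0^bm$ tends to infinity. It grows subexponentially, so $\liminf M'(b)/M(b)=0$. Take $a=0$ and suitable large $b$.
- Suppose that $N(a)=\int_a^\infty m$ is finite. Since $(\log m)'\ge-1$, we have $m\le N$, so $m\to0$. If $m(a)\ge\varepsilon N(a)$ for all large $a$, then $N$, and hence $m$, would decay exponentially. Therefore $\liminf m(a)/N(a)=0$. Take suitable large $a$, and then $b$ much larger.

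The remaining point $\alpha=\alpha_->\alpha_+$ follows by continuity. □

The rate $\alpha_+$ may be $0$ or $1$, where the transform in Lemma 3.4 vanishes. The next lemma removes such zeros.

**Lemma 3.6.** *Let $u$ be valid. If $\hat u(0)=0$, there is a valid $u_1$ with $\hat u(\alpha)=\alpha\,\hat u_1(\alpha)$. If $\hat u(1)=0$, there is a valid $u_1$ with $\hat u(\alpha)=(1-\alpha)\hat u_1(\alpha)$.*

*Proof.* In the first case $u$ annihilates constants, so $\langle u_1,\psi'\rangle=\langle u,\psi\rangle$ defines a compactly supported distribution. The function $g=u_1\star\bar h$ has $g'=u\star\bar h\ge0$. By (3.2), $|g|\le C\bar h$, so $g\to0$ at $-\infty$ by (3.1). Thus $g\ge0$.

In the second case define $\langle u_1,\psi-\psi'\rangle=\langle u,\psi\rangle$. Now $g-g'\ge0$, so $\mathrm e^{-s}g(s)$ is nonincreasing. It tends to $0$ at $+\infty$ by (3.1), so again $g\ge0$. □

*Proof of Theorem 3.1.* Hölder continuity at the vertices gives $h(s)\le C\mathrm e^{\gamma s}$ for $s\le0$ and $h(s)\le C\mathrm e^{(1-\gamma)s}$ for $s\ge0$. Thus $\alpha_+\le1-\gamma$ and $\alpha_-\ge\gamma$.

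Take $\alpha_{ef}=\alpha_+$ if $\alpha_+>0$, and $\alpha_{ef}=\gamma/2$ otherwise. When $\gamma\ge1/2$, we may instead take any weight in $[1-\gamma,\gamma]$. By Lemmas 3.4 and 3.5, $F^{ef}_\nu(\alpha_{ef})\ge0$ for every $\nu$ that $G$ satisfies on a dense set. Finally,
$$\int D_\alpha^{ef}(pw,pv)\,d\nu=p_e^\alpha p_f^{1-\alpha}F^{ef}_\nu(\alpha). \tag{3.4}$$
So each pool in the network satisfies $\nu$ at every prior, and so does their sum. □

*Proof of Theorem 3.2.* Statement 2 implies 3 by (3.4), and 3 clearly implies 1.

Assume 1 and fix $e,f$. Discard those $\nu$ with $F^{ef}_\nu\equiv0$. The other transforms vanish to finite order at $0$ and $1$. By Lemmas 3.4 and 3.6, each can be written as
$$F^{ef}_\nu(\alpha)=\alpha^j(1-\alpha)^k\,\hat u_\nu(\alpha),$$
where $u_\nu$ is valid and $\hat u_\nu(0),\hat u_\nu(1)\ne0$. Lemma 3.5 gives $\hat u_\nu(\alpha_+)\ge0$.

If $0<\alpha_+<1$, take $\alpha=\alpha_+$. Otherwise these finitely many inequalities are all strict, so they also hold at nearby points of $(0,1)$. □

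The equilibria behind Proposition 2.4 use the threat that trading stops after a detected deviation. In the Alice–Bob–Alice game we can do without that threat. Write $a$ and $b$ for the two signals. In a perfect Bayesian equilibrium, Bob interprets each report through a probability vector $y$, where $y_a$ is the relative chance that signal $a$ would produce that report. Put $w_{yb}=\sum_ay_aw_{ab}$.

**Corollary 3.7.** *Consider the Alice–Bob–Alice game with constant liquidity. Suppose that $P$ is regular and that, for each $y$, the vectors $w_{yb}$ are pairwise non-proportional. If a Hölder continuous strictly proper rule has a truthful perfect Bayesian equilibrium at every prior, then so does the network $G^*$ of Theorem 3.1.*

The proof is in Appendix A.2.

## 3.3 Every Weight Is Needed

For $\theta\in\mathcal O$, define the *tilt* $(M_\theta G)(x)=G(\theta x)$. For a signal $X$, let $T_X=\sum_wM_w$, summed over its likelihood vectors. The value of $X$ at $p$ is $T_XG(p)$. These operators commute, and each $T_X$ fixes linear functions. We write $I$ for the identity.

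**Theorem 3.8.** *Let $E=\{0,1\}$ and $0<\alpha<1$. There is a two-signal technology whose signals are weak substitutes at every prior under a rule $G$ if and only if $G(x)=-c\,x_1^\alpha x_0^{1-\alpha}$ plus a linear function, for some $c\ge0$.*

*Proof.* We combine duplication with secret sharing, in the spirit of Example 2.2.3 of Chen and Waggoner (2016). Let $X$ and $Y$ be signals, with $Y$ valued in a finite cyclic group. Both traders see a fair coin. On heads, both see $X$. On tails, one sees an independent uniform element $U$, and the other sees $Y+U$. Each trader's signal has operator $(T_X+I)/2$, and the pair has operator $(T_X+T_Y)/2$. So they are substitutes at $p$ exactly when $(T_X-T_Y)G(p)\ge0$.

Write $x^{\boldsymbol\alpha}=x_1^\alpha x_0^{1-\alpha}$. Choose $\theta,\theta'\in\mathcal O$ with
$$\ell(\theta)=1,\quad \ell(\theta')=-\sqrt2,\quad \theta^{\boldsymbol\alpha}=\frac{\sqrt2}{1+\sqrt2},\quad \theta'^{\boldsymbol\alpha}=\frac1{1+\sqrt2}.$$
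Let $Z$ be an informative signal, with $z$ ranging over its likelihood vectors. For small $\varepsilon>0$, put $r=\mathbf 1-\varepsilon(\mathbf 1+\theta+\theta')\in\mathcal O$. Give $X$ the likelihood vectors $\varepsilon z,\varepsilon\theta,\varepsilon\theta',r$. Give $Y$ the likelihood vectors $\varepsilon\mathbf 1,\varepsilon\theta z,\varepsilon\theta'z,r$. By homogeneity,
$$T_X-T_Y=\varepsilon(I-M_\theta-M_{\theta'})(T_Z-I).$$

Write $(T_Z-I)G(x)=x^{\boldsymbol\alpha}m(\ell(x))$, where $m$ is continuous and nonnegative. Substitutability at every prior says that
$$m(s)\ge\frac{\sqrt2\,m(s+1)+m(s-\sqrt2)}{1+\sqrt2}\qquad\text{for all }s.$$
Thus $m$ is a nonnegative supermartingale along a mean-zero random walk, and so it converges almost surely. The walk is recurrent (Chung and Fuchs, 1951) and its steps generate a dense subgroup. It therefore visits every open interval infinitely often, which forces $m$ to be constant.

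Since $H_{\boldsymbol\alpha}(Z)<1$, there is a $c\ge0$ such that $T_Z$ fixes $G+cx^{\boldsymbol\alpha}$. Repeated samples of $Z$ reveal the outcome, so $T_Z^k$ applied to this continuous function converges to a linear function. Hence $G+cx^{\boldsymbol\alpha}$ is linear. Conversely, every such $G$ has constant $m$. □

## 3.4 Two Traders With Correlated Errors

We return to the example in the introduction. Under either outcome, both signals are wrong with probability $\eta$, both are right with probability $0.6+\eta$, and each mixed profile has probability $0.2-\eta$. Put $K=(0.6+\eta)/\eta$.

For the equal-weight pool, every no-bluff inequality reads
$$0.45\ \ge\ \Big(\sqrt{\eta(0.6+\eta)}+0.2-\eta\Big)\Big(\cosh(\tfrac12\log K)-1\Big).$$
The right side is $0.36$ at $\eta=0.04$ and about $0.431$ at $\eta=0.03$. So the pool is truthful at every prior in both cases.

At $\eta=0.04$, the logarithmic rule is truthful by Chen et al. (2010). At $\eta=0.03$ and $p_1=0.05$, it is not. A trader with signal 1 pays about $0.304$ to imitate signal 0, and expects to recover about $0.313$.

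At $\eta=0.02$, consider a trader with signal 0 under the pool with weight $\alpha$. The ratio of her recovery to her cost is
$$\big(0.1^\alpha\,0.775^{1-\alpha}+0.9^\alpha\,0.225^{1-\alpha}\big)\,\frac{\Phi_\alpha(\log31)}{\Phi_\alpha(\log16)} .$$
This exceeds $1.2$ at $\alpha=1/2$. The first factor is convex with positive slope at $1/2$, and the second is increasing in $\alpha$ by (2.1). So she bluffs whenever $\alpha\ge1/2$. By symmetry, a trader with signal 1 bluffs whenever $\alpha\le1/2$. By Theorem 3.2, no strictly proper rule is truthful for every order at every prior.

# Chapter 4. Designing for a Known Prior

We now fix the prior $p$. Let $P^N$ consist of $N$ conditionally independent copies of $P$, so it has $nN$ signals. Each copy can be viewed as a group of traders whose errors are correlated only within the group. The designer may choose a different rule for each $N$.

## 4.1 Invariant Cones Contain Pools

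Assume that $P$ is separating. Write $T_J=T_{A_J}$ and $T=T_{[n]}$.

Let $\mathcal X$ be the space of continuous functions on $\mathcal O$ that are homogeneous of degree one, taken modulo linear functions, with the topology of locally uniform convergence. Let $\mathcal C\subset\mathcal X$ be the closed cone of convex functions. Since $T_J$ fixes linear functions, $(T_J-I)G$ is a well-defined function for each $G\in\mathcal X$. It is nonnegative for $G\in\mathcal C$. Put $\Lambda(G)=(T-I)G(p)$.

**Lemma 4.1.** *(a) If $G\in\mathcal C$ and, at some $x$, $(T^k-I)G(x)=0$ for all $k$, then $G=0$ in $\mathcal X$.*

*(b) If $G_N\in\mathcal C$ and $(T^k-I)G_N(p)\le k$ for all $k\le N$, then $(G_N)$ has a convergent subsequence.*

*Proof.* Subtract a supporting linear function so that $G\ge0=G(x)$. Then $(T^k-I)G(x)\ge G(xw)$ for each likelihood vector $w$ of $P^k$.

Because $P$ is separating, for large $k$ the vectors $xw$ include directions arbitrarily close to every vertex. Any given $y\in\mathcal O$ is then a nonnegative combination of them. By sublinearity,
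$$0\le G(y)\le C\,(T^k-I)G(x),$$
where $C$ and $k$ do not depend on $G$. This proves (a). In (b) it gives pointwise boundedness, and a pointwise bounded sequence of convex functions has a locally uniformly convergent subsequence (Rockafellar, 1970, Theorem 10.9). □

**Lemma 4.2.** *Let $K\subset\{\Lambda=1\}$ be nonempty, compact and convex. A commuting family of continuous linear operators, each mapping $K$ into $(0,\infty)K$, has a common eigenvector in $K$.*

*Proof.* By compactness and Zorn's lemma, we may assume that $K$ is minimal with these properties. For an operator $U$ in the family, the map $G\mapsto UG/\Lambda(UG)$ has a fixed point by the Schauder–Tychonoff theorem. Let $\rho$ be its eigenvalue. By commutativity, $\{G\in K:UG=\rho G\}$ has the same properties as $K$, so it equals $K$. □

**Lemma 4.3.** *Let $C\subseteq\mathcal C$ be a nonzero closed convex cone that is invariant under all tilts. Suppose that $(T-I)^2G\le0$ for every $G\in C$. Then $C$ contains a pool or a limit pool.*

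*Proof.* For $G\in C$, the hypothesis gives $(T^k-I)G\le k(T-I)G$. By Lemma 4.1, $(T-I)G$ is strictly positive when $G\ne0$, and the base $C\cap\{\Lambda=1\}$ is compact.

Lemma 4.2 gives a $G$ in this base that is an eigenvector of every $M_\theta$. The eigenvalue is positive, continuous, multiplicative and homogeneous in $\theta$. It therefore equals $\theta^{\boldsymbol\alpha}$ for some real vector with $\sum_e\alpha_e=1$. Choosing a representative of $G$, we have
$$G(\theta x)=\theta^{\boldsymbol\alpha}G(x)+\sum_ek_e(\theta)x_e .$$
Applying this twice gives $k_e(\theta\eta)=\theta^{\boldsymbol\alpha}k_e(\eta)+\eta_ek_e(\theta)$. Exchanging $\theta$ and $\eta$ gives
$$(\theta^{\boldsymbol\alpha}-\theta_e)k_e(\eta)=(\eta^{\boldsymbol\alpha}-\eta_e)k_e(\theta).$$
If $\boldsymbol\alpha\ne\delta_e$, then $k_e(\theta)=\kappa(\theta^{\boldsymbol\alpha}-\theta_e)$ for a constant $\kappa$. Adding $\kappa x_e$ to $G$ then makes $k_e=0$.

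Suppose first that $\boldsymbol\alpha$ is not a vertex. Then $G=cx^{\boldsymbol\alpha}$. With $H=H_{\boldsymbol\alpha}([n])$, we have $c(H-1)>0$ and $c(H-1)^2\le0$, so $c<0$. Hence $x^{\boldsymbol\alpha}$ is concave, which forces $\boldsymbol\alpha\in\Delta_E$.

Suppose instead that $\boldsymbol\alpha=\delta_e$. Then $k_e(\theta)/\theta_e$ is continuous and turns products into sums, so it is a linear combination of the $\log\theta_f$. By homogeneity, $G=x_e\sum_{f\ne e}c_f\log(x_e/x_f)$ plus a linear function. Convexity gives $c_f\ge0$, and $G\neq0$. □

## 4.2 Substitutes in Large Markets

The next theorem determines when the design problem of Anunrojwong (2018) remains solvable as the market is replicated. To exclude trivial solutions, we require the signals together to have positive value.

**Theorem 4.4.** *Let $P$ be separating and fix a prior $p$. The following are equivalent.*

1. *For every $N$, some rule makes the signals of $P^N$ weak substitutes at $p$, with $\mathcal V(\text{all signals})>\mathcal V(\emptyset)$.*
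2. *At least one of the following holds for set functions on $[n]$:*
   - *(A) $H_{\boldsymbol\alpha}$ is supermodular for some $\boldsymbol\alpha\in\Delta_E$ that is not a vertex;*
   - *(B) $\sum_{e\ne f}c_{ef}\mathrm{KL}_{ef}$ is submodular for some $c_{ef}\ge0$, not all zero.*

*In case (A), the pool $-x^{\boldsymbol\alpha}$ works for every $N$ and every prior.*

In particular, whether statement 1 holds does not depend on the prior.

*Proof.* Suppose that (A) holds. The Hellinger transform of a set of signals of $P^N$ is the product of the transforms of its parts in the $N$ copies. A product of positive, nonincreasing, supermodular functions of disjoint sets of variables is supermodular. Also, $H_{\boldsymbol\alpha}([n])<1$ by Hölder's inequality and separation. So the pool works.

Suppose that (B) holds, and take $G=\sum_{e\ne f}(c_{ef}/p_e)\,x_e\log(x_e/x_f)$. Its value of information is the sum over copies of the submodular function in (B), and is positive on the full set of signals. Only finitely many posteriors occur in $P^N$. The maximum of the tangent linear functions at those posteriors is a rule with the same values.

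Now assume statement 1.

*Step 1: one function works for all $N$.* By submodularity, $k\mapsto T^kG_N(p)$ is concave for $k\le N$. So $\Lambda(G_N)>0$, and after scaling to $\Lambda(G_N)=1$ we have $(T^k-I)G_N(p)\le k$.

Let $K$ be the set of $G\in\mathcal C$ with $\Lambda(G)=1$ under which the signals of every $P^N$ are weak substitutes at $p$. It is convex and closed. By Lemma 4.1(b), it is nonempty and compact.

*Step 2: a common eigenvector.* Let $G\in K$. The value function of $T_JG$ on $P^N$ is the value function of $G$ on $P^{N+1}$ with the signals $J$ of the last copy always included. It is therefore submodular.

If $\Lambda(T_JG)$ were zero, submodularity and Lemma 4.1(a) would make $T_JG$ linear. Each of its convex summands $M_wG$ would then be linear, and hence so would $G$. Thus $T_JK\subseteq(0,\infty)K$.

By Lemma 4.2, there is a $G^0\in K$ with $T_JG^0=\rho_JG^0$ in $\mathcal X$ for all $J$. Submodularity gives $\rho:=\rho_{[n]}=\Lambda(TG^0)\le1$.

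*Step 3: an invariant cone.* Let $C=\{G\in\mathcal C:T_JG=\rho_JG\text{ for all }J\}$. This closed convex cone is invariant under tilts. For $G\in C$, computing $(T-I)(T_J-I)G$ in two ways gives the identity of functions
$$(\rho-1)(T_J-I)G=(\rho_J-1)(T-I)G. \tag{4.1}$$
Also $(T-I)^2G=(\rho-1)(T-I)G\le0$. So Lemma 4.3 applies to $C$, and its base $B=C\cap\{\Lambda=1\}$ is compact. For $G\in B$, put $v_G(J)=(T_J-I)G(p)$. We know that $v_{G^0}$ is submodular.

*Step 4: the case $\rho<1$.* By (4.1), $v_G$ is the same for all $G\in B$. Under $T$, limit pools have eigenvalue 1 and pools have eigenvalue less than 1. So Lemma 4.3 gives a pool in $C$. Its value function is submodular, which is (A).

*Step 5: the case $\rho=1$.* By (4.1), every $\rho_J$ equals 1. So for $G\in C$, each $(T_J-I)G$ is a linear function $\langle\xi_J,\cdot\rangle$.

Let $G$ be an extreme point of $B$. We have $G=\sum_wM_wG$, summed over the likelihood vectors of $A_{[n]}$, and every summand lies in $C$. Hence $M_wG=\chi(w)G$ for some scalars $\chi(w)$. Applying $T_J-I$ gives
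$$\xi_{J,e}\,(w_e-\chi(w))=0\qquad\text{for all }J,e,w .$$
By separation, at most one outcome $e$ has $w_e=\chi(w)$ for all $w$. So all the $\xi_J$ are multiples of the same vertex. Therefore $G$ belongs to
$$C'=\{G'\in C:(T_J-I)G'=v_G(J)\,(T-I)G'\text{ as functions, for all }J\}.$$
This cone is closed, convex and invariant under tilts. By Lemma 4.3, and since $\rho=1$, it contains a limit pool. Thus $v_G$ is a nonnegative combination of the $\mathrm{KL}_{ef}$.

Such combinations form a closed convex cone, and $G\mapsto v_G$ is continuous and affine. By the Krein–Milman theorem, $v_{G^0}$ is also such a combination. It is nonzero and submodular, which is (B). □

## 4.3 Truthfulness in Large Markets

For $E=\{0,1\}$, call $P$ *non-lattice* if the numbers $\ell(w_a)$, over full profiles $a$, are not all integer multiples of one number.

**Theorem 4.5.** *Let $E=\{0,1\}$, let $P$ be regular and non-lattice, and fix a prior $p$. With constant liquidity, the following are equivalent.*

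1. *For every $N$, some strictly proper rule is truthful for $P^N$ at $p$ under every trading order.*
2. *For some $\alpha\in[0,1]$, the regret $D_\alpha$ satisfies the no-bluff inequalities (2.2) of $P$.*

*If statement 2 holds with $0<\alpha<1$, that pool is truthful for every $N$, every prior and every order.*

*Proof.* We give the idea here and the full proof in Appendix A.3. Earlier groups of traders can move the price to a dense set of values. A liar may also wait through many groups before correcting the price, which limits how fast the rule's curvature can grow. The tailored rules therefore have a limit that works at almost every prior, and an average of its tilts meets the hypothesis of Lemma 4.3. □

## 4.4 Correlated Gaussian Signals

A Gaussian signal can move the price anywhere, so no replication is needed. Let $E=\{0,1\}$. Conditional on outcome $e$, let $(A_1,\dots,A_n)\sim\mathcal N((e-\frac12)\mu,\Sigma)$, with $\Sigma$ positive definite. The log-likelihood ratio of $A_J$ is $\langle\beta^J,A_J\rangle$, where $\beta^J=\Sigma_J^{-1}\mu_J$.

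We assume that the model is *nondegenerate*, meaning that all entries of every $\beta^J$ are nonzero. We admit strategies under which the scores are integrable. If trader $i$ has her first turn at $s$ and another turn at $t$, define the *amplification*
$$\lambda_{i,t}=\beta_i^{J_t}/\beta_i^{J_s}.$$
An uncorrected lie that shifts the log-odds by $r$ at turn $s$ shifts them by $\lambda_{i,t}r$ at turn $t$.

**Theorem 4.6.** *In this model, fix any prior, order and liquidities. The following are equivalent.*

1. *Some strictly proper rule is truthful.*
2. *Every amplification lies in $[-1,1]$.*
3. *The square-root rule is truthful.*

*The logarithmic rule is truthful if and only if every amplification lies in $(0,1]$.*

*If each $|\beta_i^{J_t}|$ is nonincreasing over the turns of trader $i$, the square-root rule has a truthful perfect Bayesian equilibrium. This condition follows from statement 2 when nobody trades more than twice.*

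*Proof.* Assume statement 1, and fix $\lambda=\lambda_{i,t}$. Let $W$ be the increase in the true log-odds between turns $s$ and $t$. Under outcome 0, it is Gaussian or zero, and independent of $A_{J_s}$.

Suppose that, when her log-odds $x$ at turn $s$ lie in a given bounded set, trader $i$ reports $x+r$ instead. She then corrects the price at turn $t$ if $|W|\le1$. Translation preserves null sets, so almost surely the other traders respond as they would to a truthful report. The deviation must be unprofitable. Hence, for almost every $x$,
$$b_sD\big((1,\mathrm e^x),(1,\mathrm e^{x+r})\big)\ge b_t\,\mathbb E_0\Big[\mathbf 1_{|W|\le1}\,D\big((1,\mathrm e^{x+W}),(1,\mathrm e^{x+W+\lambda r})\big)\Big].$$
This is a regret inequality on a dense set of priors. Applying Theorem 3.2 to the two inequalities for $r$ and $-r$ gives an $\alpha\in(0,1)$ with
$$\Phi_\alpha(\pm r)\ge c\,\Phi_\alpha(\pm\lambda r),\qquad c=\frac{b_t}{\mathrm e\,b_s}\,\mathbb P_0(|W|\le1)>0. \tag{4.2}$$

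For $r>0$, let
$$\Psi(r)=\Phi_\alpha(r)+\Phi_\alpha(-r)=\int_0^r2\,\mathrm e^{u/2}\cosh\big((\alpha-\tfrac12)u\big)(1-\mathrm e^{-u})\,du .$$
The integrand is $\mathrm e^{u/2}$ times a nondecreasing function. If $|\lambda|>1$, it follows that $\Psi(|\lambda|r)\ge\mathrm e^{(|\lambda|-1)r/2}\Psi(r)$ for every $\alpha$. This contradicts (4.2) for large $r$. So statement 1 implies 2.

For the logarithmic rule, Theorem 3.1 gives (4.2) for every $\alpha\in(0,1)$. Suppose that $\lambda<0$. As $r\to\infty$, $\Phi_\alpha(r)$ grows like $\mathrm e^{\alpha r}$, while $\Phi_\alpha(\lambda r)$ grows like $\mathrm e^{(1-\alpha)|\lambda|r}$. So (4.2) fails for small $\alpha$.

For the converses, consider the regret at posterior $\pi$ when the price is wrong by $r$ in log-odds. Under the square-root and logarithmic rules it is, respectively,
$$2\sqrt{\pi(1-\pi)}\,\big(\cosh(r/2)-1\big)\qquad\text{and}\qquad\log(1-\pi+\pi\mathrm e^r)-\pi r .$$
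Both are concave in $\pi$. Replacing $r$ by $\lambda r$ does not increase the first when $|\lambda|\le1$, or the second when $0<\lambda\le1$.

Use the strategies of Appendix A.1. As shown there, it suffices to consider a lie at the first turn followed by one correction at a stopping time. The liar's posterior is a martingale. By Jensen's inequality, her expected recovery is at most the cost of the lie. This proves both converses, and statement 3 clearly implies 1.

For the last claim, read every report as declaring the unique value of the reporter's signal that explains it, given the others' latest declarations. Let everyone believe the others' latest declarations and declare her own true signal.

From any history, a trader's payoff is a sum, over her turns, of the liquidity-weighted regret before her move minus that after it. The first "before" term is beyond her control. By the argument above, each later "before" term is in conditional expectation at most the preceding "after" term. Her expected payoff is therefore at most the first term, and declaring truthfully attains it. □

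For example, take the Alice–Bob–Alice game with $\mu=(1,2)$, unit variances and correlation $\rho\ne1/2$. Then $\lambda=(1-2\rho)/(1-\rho^2)$. The logarithmic rule is truthful exactly when $0\le\rho<1/2$. The square-root rule is truthful exactly when $0\le\rho\le\sqrt3-1$. For all other $\rho$, no strictly proper rule is truthful, however steeply liquidity is discounted.

# Chapter 5. Discussion and Future Work

The logarithmic market is usually defended against bluffing by its behavior under conditional independence. For finite regular technologies and an unknown prior, the square-root market is truthful whenever the logarithmic market is, and sometimes when it is not. If no network of pools is truthful at every prior, then no strictly proper rule is. The designer must then change something else, such as the liquidity schedule or the right to trade twice.

Three questions remain open.

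**Small markets and bounded uncertainty.** With a known prior and few traders, our results do not replace the linear program. Theorems 4.4 and 4.5 use compactness and do not say how large $N$ must be. Likewise, Theorem 3.2 does not say how extreme a prior may be needed to make a given rule fail.

**Refinement and uniqueness.** For finite signals and general orders, we do not know whether networks also suffice for truthful perfect Bayesian equilibrium. Our limits need not preserve strict inequalities, so we also leave open the goal of making every equilibrium truthful.

**Continuous outcomes.** The square-root rule has the natural analogue $G(q)=-(\int\sqrt q)^2$. It lies outside the family of power rules with exponent above one studied by Anunrojwong (2018). It would be interesting to know whether it plays the same role there.

# Appendix A. Full Proofs

## A.1 Proof of Proposition 2.4

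*(a)* Let $X$ and $Y$ be possibly randomized functions of the signals, with $Y$ refining $X$. Let $\omega_X$ be $|E|$ times the posterior given $X$ under the uniform prior, and define $\omega_Y$ likewise. These vectors lie in a fixed compact subset of $\mathcal O$.

Taking expectations under the uniform prior, we have $\mathcal V(X)=\mathbb E\,G(p\omega_X)$ and $\mathbb E[\omega_Y\mid X]=\omega_X$. Hence
$$\mathcal V(Y)-\mathcal V(X)=\mathbb E\,D(p\omega_Y,p\omega_X).$$
Each substitutes condition compares two such differences, so it is a regret inequality. Without randomization there are finitely many of them.

*(b)* A trader with belief $x$ who moves the price from $q$ to $q'$ at turn $t$ expects to earn $b_t(D(x,q)-D(x,q'))$.

Let $s$ be the first turn of trader $i$, and let $a$ be a realization of $A_{J_s}$. Let a prime denote the replacement of $a_i$ by another fixed value. Let $\tau$ be a stopping rule that picks one of her later turns, based on the signals revealed by then. The list consists of the finitely many inequalities
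$$b_sD(pw_a,pw_{a'})\ \ge\ \sum_cb_{\tau(c)}D(pw_c,pw_{c'}), \tag{A.1}$$
where $c$ runs over the extensions of $a$ at which $\tau$ stops.

For necessity, let trader $i$ imitate $a_i'$, leave the price alone until $\tau$, report her true posterior there, and never trade again. By full support, the others see on-path play until $\tau$. By distinguishability, she learns their signals from their reports. Her gain over truthful play, weighted by the probability of $a$, is the right side of (A.1) minus the left.

For sufficiency, call a history *consistent* if truthful play produces it for some signal profile. By regularity, it determines a declared signal for everyone who has traded. At a consistent history, let a trader taking her first turn report the posterior given the declared signals and her own. In every other case, let her leave the price unchanged.

Suppose that a deviator makes the history inconsistent at turn $t$, with belief $x$. She learns nothing further, and nobody else trades. Since liquidity is nonincreasing and regret is nonnegative, her remaining payments sum to at most $b_tD(x,q_{t-1})$.

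If $t$ is her first turn, this is the truthful payoff. Otherwise she has declared some signal and then waited until a stopping time. A true declaration gains nothing, and (A.1) shows that a false one gains nothing. Never correcting a lie is no better than correcting it. This covers all pure deviations, and hence all mixed ones.

*(c)* Suppose that $a$ and $a'$ differ in signal $i$. Inequality (2.2) is (A.1) for the order that lists $J\setminus\{i\}$ and then $i,j,i$. Conversely, applying (2.2) each time a new signal is revealed before $\tau$ gives (A.1) for every order. □

## A.2 Proof of Corollary 3.7

Suppose that Alice reports $q$ and Bob interprets it by $y$. Bob then reports the posterior proportional to $pw_{yb}$. Alice learns $b$ and corrects the price. Her gain over truthful play with signal $a$, weighted by the probability of $a$, is
$$g_a(y,q)=\sum_bD(pw_{ab},pw_{yb})-D(pw_a,q).$$

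Put $w_y=\sum_ay_aw_a$. In a truthful equilibrium, the report proportional to $pw_y$ has some interpretation $y'$ under which every $g_a$ is nonpositive. Average these inequalities with weights $y_a$. By properness, replacing $y'$ by $y$ can only lower the average. Thus
$$\sum_ay_a\,g_a(y,pw_y)\le0\qquad\text{for all }y. \tag{A.2}$$
These are regret inequalities, so $G^*$ satisfies them by Theorem 3.1.

Under $G^*$, each $g_a$ is continuous in $y$. By properness and (A.2), $\sum_ay_ag_a(y,q)\le0$ for all $y$ and $q$.

For an off-path report $q$, use Brouwer's theorem to choose a fixed point of
$$y\mapsto\frac{y+g(y,q)^+}{1+\sum_ag_a(y,q)^+}.$$
If some $g_a$ were positive at the fixed point, then $g_a$ would be positive whenever $y_a>0$. This contradicts the preceding inequality. So this interpretation deters every type of Alice.

For the on-path report $q$ of signal $a'$, take $y=(1-\varepsilon)\delta_{a'}+\varepsilon\delta_a$. Since $g_{a'}(y,q)\ge0$, we get $g_a(y,q)\le0$. Letting $\varepsilon\to0$ shows that the Bayesian interpretation $\delta_{a'}$ also deters every type. □

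## A.3 Proof of Theorem 4.5

The technology $P$ is separating, and every $P^N$ is regular. We use Proposition 2.4(c) throughout.

*Statement 2 implies 1.* Consider a no-bluff inequality of $P^N$. If the liar and trader $j$ belong to the same copy, it is a no-bluff inequality of $P$ at another prior. It holds by (3.4).

Otherwise, the signal of $j$ multiplies both arguments of $D_\alpha$ by the same conditional likelihood vector $v$. This multiplies $D_\alpha$ by $v_1^\alpha v_0^{1-\alpha}$, and these factors sum to at most 1 by Hölder's inequality.

So $D_\alpha$ satisfies the whole list. If $\alpha\in\{0,1\}$, only finitely many beliefs appear in the list for each $N$. We can therefore alter the limit pool near the endpoints to obtain a continuous strictly proper rule.

*Statement 1 implies 2.* Let $G_N$ be the given rules, with scores $S_N$ and regrets $D_N$. Let $W_k$ be the list of likelihood vectors of $P^k$. The numbers $\ell(v)$ for $v\in W_1$ take both signs and are non-lattice. So their finite sums, which are the numbers $\ell(v)$ for $v\in\bigcup_kW_k$, are dense in $\mathbb R$.

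Choose two values of $A_1$ with likelihood vectors $w,w'$ and $t=\ell(w')-\ell(w)>0$. Let $x\in pW_m$ and $N>m+k$. Then $G_N$ satisfies the no-bluff inequalities of $P$ at $x$. Letting a lie stand through $k$ further copies also gives
$$D_N(xw,xw')\ge\sum_{v\in W_k}D_N(xvw,xvw'), \tag{A.3}$$
and the same holds with $w$ and $w'$ exchanged.

*A limit rule.* Let $\sigma_N(s)=S_N((1,\mathrm e^s),1)$. This is a subgradient of $r\mapsto G_N(1,r)$ at $\mathrm e^s$, so it is strictly increasing. For all $y,y'\in\mathcal O$,
$$\frac{D_N(y,y')}{y_0}+\frac{D_N(y',y)}{y'_0}=\big(\mathrm e^{\ell(y')}-\mathrm e^{\ell(y)}\big)\big(\sigma_N(\ell(y'))-\sigma_N(\ell(y))\big).$$
Take $x=p$ in (A.3) and its mirror image, divide them by $p_0w_0$ and $p_0w'_0$, and add. With $s_0=\ell(pw)$, we get
$$\sigma_N(s_0+t)-\sigma_N(s_0)\ge\sum_{v\in W_k}v_1\big[\sigma_N(s_0+\ell(v)+t)-\sigma_N(s_0+\ell(v))\big].$$

Scale $G_N$ so that the left side is 1, and subtract a linear function so that $S_N(pw,\cdot)=0$. The open intervals $(s_0+\ell(v),\,s_0+\ell(v)+t)$ cover $\mathbb R$ as $k$ and $v$ vary. Hence the $\sigma_N$ are uniformly bounded on each compact set, and a subsequence of the $G_N$ converges to some $G\in\mathcal C$. This limit is not linear, because otherwise the subgradients at $pw$ and $pw'$ would converge to the same vector.

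By density and Lemma 2.5, $G$ satisfies the no-bluff inequalities of $P$, and (A.3) with $k=1$, at almost every prior.

*An average of tilts.* Define
$$\tilde G(x)=\int_0^t(1-\mathrm e^{-r})\,G(x_0,\mathrm e^rx_1)\,dr .$$
This function is convex and not linear. By Fubini's theorem, it satisfies the no-bluff inequalities of $P$ almost everywhere.

For a homogeneous function $Q$, put $g(s)=Q(1,\mathrm e^s)$, and call the distribution $g''-g'$ the *curvature* of $Q$. It is nonnegative exactly when $Q$ is convex. Integration by parts shows that the curvature of $\tilde G$ is
$$z(s)=D\big((1,\mathrm e^s),(1,\mathrm e^{s+t})\big),$$
where $D$ is the regret of $G$. The curvature of $(T-I)\tilde G$ is therefore
$$\sum_{v\in W_1}v_0\,z(s+\ell(v))-z(s).$$
This is nonpositive by (A.3). So $(T-I)\tilde G$ is concave, and Jensen's inequality gives $(T-I)^2\tilde G\le0$.

*Conclusion.* Consider the cone of all $G'\in\mathcal C$ that satisfy $(T-I)^2G'\le0$ and that satisfy the no-bluff inequalities of $P$ almost everywhere. It is convex, invariant under tilts, and closed by Lemma 2.5. It contains $\tilde G\ne0$. By Lemma 4.3, it contains a pool or a limit pool, whose regret is a positive multiple of $D_\alpha$ for some $\alpha\in[0,1]$. □
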